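\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Strongly Convex Guarantees Imply General Convergence Rates for Unmodified First-Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
First-order methods are usually given one analysis for strongly convex problems and another for convex problems. Grimmer showed that rates proved under a growth bound lift to all convex functions, but his argument does not apply to rates proved under strong convexity. We show when these lift too, with no regularization or other change to the method. For a fixed-step method, any strongly convex rate in distance whose prefactor is independent of the modulus implies a general convex rate. For an adaptive method, a prefactor of one suffices, and no larger constant does. For a momentum method with constant coefficients, no rate is needed. If it merely has no cycles on strongly convex $L_0$-smooth functions, then its last iterate converges at rate $O(1/N)$ on convex $L$-smooth functions for every $L<L_0$, and it speeds up under growth bounds without restarts. Applications include ergodic $O(1/N)$ rates for splitting methods from boundedness alone and the exact stepsize range of gradient descent with a fixed delay.
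\end{abstract}

\section{Introduction}
Much of the convergence theory for the problem
\begin{equation}
\min_{x} F(x),
\end{equation}
where $F$ is convex and attains its minimum $F^*$ at some $x^*$, is developed first under the assumption that $F$ is $\mu$-strongly convex, meaning that $F-\frac{\mu}{2}\|\cdot\|^2$ is convex for some $\mu>0$. This implies the case $p=2$ of the growth bound
\begin{equation}\label{eq:growth}
F(x)\geq F^*+\alpha\dist(x,X^*)^p,
\end{equation}
where $X^*$ is the set of minimizers. The general convex case then receives a separate proof.

Grimmer~\cite{G19,G21} showed that the second proof is unnecessary if the first one uses only~\eqref{eq:growth}. Until a method finds an $\epsilon$-minimizer, $F$ agrees near its iterates with a function satisfying a growth bound. This argument stops short of strong convexity, which constrains every pair of iterates. Once a method has seen the same gradient at two points, no strongly convex function is consistent with its history. The standard remedy is to minimize $F+\frac{\mu}{2}\|\cdot-x_0\|^2$ instead~\cite{AZH}, but that changes the iterates and says nothing about the original method.

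The main contribution of this paper is a set of lifting theorems that start from strong convexity and leave the method untouched. The more structure a method has, the less must be known about it. In the following table, the prefactor is the constant $C$ in a guarantee such as $\|x_k-x^*\|\leq C(1-c\mu)^k\|x_0-x^*\|$.
\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{p{3.4cm}|p{5.1cm}|p{4.5cm}|c}
Method & Strongly Convex Hypothesis & General Convex Conclusion & Theorem\\
\hline
Adaptive & Distance rate with prefactor one & Best-iterate rate & \ref{thm:adaptive}\\
Fixed-step & Distance rate with prefactor independent of $\mu$ & Best-iterate rate and its exact order & \ref{thm:lift}, \ref{thm:order}\\
Splitting, constant coefficients & Distance bound independent of $\mu$, no rate & Ergodic $O(1/N)$ & \ref{thm:split}\\
Momentum, constant coefficients & No cycles & Last-iterate $O(1/N)$, faster under growth & \ref{thm:main}
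\end{tabular}
\end{center}
Counterexamples show that the prefactor conditions in the first two rows cannot be dropped. The last row is our strongest result, since a purely qualitative fact about strongly convex functions yields dimension-free rates for all convex ones.

\subsection{Lifting Strongly Convex Rates}
Functions are defined on separable real Hilbert spaces $\HH$, and hypotheses on a method are understood to hold in every dimension. Let $\FF_L$ denote the convex functions with $L$-Lipschitz gradient and $\FF_\infty$ the closed proper convex functions, with $1/\infty=0$. We use three standard facts.

First, $F\in\FF_L$ if and only if it is the Moreau envelope $F(x)=\min_z\{\varphi(z)+\frac L2\|x-z\|^2\}$ of some $\varphi\in\FF_\infty$, where $\varphi=F$ if $L=\infty$~\cite[Chs.~12, 18]{BC}. The two functions have the same minimizers and minimum value. Moreover, $g\in\partial F(x)$ if and only if $g\in\partial\varphi(x-g/L)$, and then $\varphi(x-g/L)=F(x)-\|g\|^2/2L$. We measure accuracy by
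\[
\delta(x,g)=F(x)-\frac{\|g\|^2}{2L}-F^*\geq0,\qquad \delta_k=\delta(x_k,g_k).
\]
This is the objective gap when $L=\infty$. In general it satisfies
\begin{equation}\label{eq:delta}
F(x-g/L)-F^*\leq\delta(x,g),\qquad (1-L'/L)(F(x)-F^*)\leq\delta(x,g)\ \text{ if }F\in\FF_{L'},\ L'<L.
\end{equation}

Second, $\FF_L$ is closed under the rescaling $F\mapsto t^2F(\cdot/t)$. It is also closed under countable direct sums $\sum_jF_j(x^j)$ of functions with $\min F_j=F_j(0)=0$, whose gradients and proximal maps act componentwise.

Third, by~\cite[Thm.~4]{THG}, finitely many triples $(x_k,g_k,f_k)$ are points, subgradients and values of a $\mu$-strongly convex function in $\FF_L$, where $0\leq\mu<L\leq\infty$, if and only if all $k,l$ have
\begin{equation}\label{eq:interp}
f_l-f_k-\langle g_k,x_l-x_k\rangle-\frac{\|g_l-g_k\|^2}{2L}\geq\frac{\mu}{2(1-\mu/L)}\Big\|x_l-x_k-\frac{g_l-g_k}{L}\Big\|^2 .
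\end{equation}

As in~\cite{G19}, the method may not take the modulus $\mu$ as an input. We fix $L\in(0,\infty]$ and make three assumptions.
\begin{itemize}
\item[(A1)] The iterates are $x_k=x_0-\sum_{j=1}^kh_{kj}g_j$ with $g_k\in\partial F(x_k)$ for $k\geq1$. The $h_{kj}$ are fixed real numbers with $h_{kk}\geq0$, and $h_{kk}>0$ if $L=\infty$.
\item[(A2)] For some constant $C\geq 1$, every strongly convex $F\in\FF_L$ and every $x_0$ give $\|x_k-x^*\|\leq C\|x_0-x^*\|$ for all $k$.
\item[(A3)] For every real $\mu\in(0,L/2]$, on the scalar function $\mu x^2/2$ some $k\leq K(\mu)$ has $|x_k|\leq|x_0|/2$.
\end{itemize}

\paragraph{On the Generality of (A1)--(A3).}
Step $k$ is explicit if $h_{kk}=0$ and proximal if $h_{kk}>0$, so $F$ and $x_0$ determine the run. Any predetermined schedule of stepsizes, momentum, relaxation, delays and restarts is allowed. A strongly convex distance rate with prefactor independent of $\mu$ gives both (A2) and (A3).

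The bound in (A2) extends to every minimizer $x^*$ of every $F\in\FF_L$. Indeed, it holds for
\begin{equation}\label{eq:approx}
F_\mu=(1-\mu/L)F+\tfrac\mu2\|\cdot-x^*\|^2\in\FF_L .
\end{equation}
The gradients and proximal maps used by the method are Lipschitz uniformly in $\mu$ and converge pointwise as $\mu\to0$, so each iterate converges too.

The following lemma turns this bound on distances into a bound on objective values.

\begin{lemma}\label{lem:probe}
Let $F\in\FF_L$ have minimizer $x^*$, let $Q\in\FF_L$ be the envelope of a convex $\chi\colon\RR\to\RR$, and let $y^*\in\RR$. Some $G\in\FF_L$ on $\HH\times\RR$ is minimized at $(x^*,y^*)$ and has $(g,u)\in\partial G(x,y)$ whenever
\[
g\in\partial F(x),\qquad u\in\partial Q(y),\qquad \delta(x,g)\geq\chi(y^*)-\chi(y-u/L).
\]
\end{lemma}
\begin{proof}
Let $G$ be the envelope of $\psi(z,q)=\max\{\varphi(z)-F^*+\chi(q)-\chi(y^*),\,0\}$, which is nonnegative and vanishes at $(x^*,y^*)$. Under the stated conditions, the first term attains the maximum at $(x-g/L,\,y-u/L)$ and has subgradient $(g,u)$ there. Hence $(g,u)$ is a subgradient of $\psi$ at that point, and so of $G$ at $(x,y)$.
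\end{proof}

\begin{theorem}[Lifting for Fixed-Step Methods]\label{thm:lift}
Suppose (A1)--(A3) hold. Consider any $F\in\FF_L$ with a minimizer $x^*$, and let $D=\|x_0-x^*\|>0$. For any $0<\epsilon\leq2LC^2D^2$, some iterate has $\delta_k\leq\epsilon$ with
\[
k\leq K\big(\epsilon/4C^2D^2\big).
\]
\end{theorem}
\begin{proof}
Set $\mu=\epsilon/4C^2D^2$ and let $N\leq K(\mu)$ be the index given by (A3). Choose $Y\geq0$ with $\mu Y^2=\min_{k\leq N}\delta_k$. Let $y_k$ be the run on $Q(y)=\mu(y-Y)^2/2$ from $y_0=0$, so that $y_N\geq Y/2$. Here $\chi(q)=\mu'(q-Y)^2/2$ with $\mu'=\mu/(1-\mu/L)\leq2\mu$. Thus $\chi(0)-\chi(q)\leq\mu Y^2\leq\delta_k$ for all $q$ and all $k\leq N$.

By Lemma~\ref{lem:probe} with $y^*=0$, the pairs $(x_k,y_k)$ with $k\leq N$ are the run on some $G\in\FF_L$ minimized at $(x^*,0)$. Then (A2) gives $Y/2\leq CD$, and so $\min_{k\leq N}\delta_k\leq4\mu C^2D^2=\epsilon$.
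\end{proof}

The idea is that any objective gap the method has failed to close can be spent on luring it away from $x^*$ in a new direction. A method that can never be lured far must therefore close the gap. Taking $Q$ linear identifies the exact order of convergence. Define
\[
H_k=\frac1L+\sum_{j=1}^kh_{kj},\qquad T_N=\max_{k\leq N}H_k>0 .
\]

\begin{theorem}[Exact Order of the Lifted Rate]\label{thm:order}
Under (A1), assumption (A2) holds if and only if every run on every $F\in\FF_L$ on $\ell^2$ with a minimizer is bounded. In this case, for each $N$ there are weights $\lambda_k\geq0$ that sum to one and depend only on the method and $L$, such that every $F\in\FF_L$ with a minimizer has
\[
\min_{k\leq N}\delta_k\leq\sum_{k=1}^N\lambda_k\delta_k\leq\frac{C^2\|x_0-x^*\|^2}{T_N}.
\]
Conversely, some scalar $F\in\FF_L$ has $\min_{k\leq N}\delta_k\geq\|x_0-x^*\|^2/4T_N>0$.
\end{theorem}
\begin{proof}
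We have seen that (A2) implies boundedness. If (A2) fails, translating and rescaling gives functions $F_j$ with $\min F_j=F_j(0)=0$ and runs with $\|x^j_0\|=2^{-j}$ and $\sup_k\|x_k^j\|\geq j$. Their direct sum is an unbounded run.

Assume (A2), and choose $u\geq0$ with $u^2T_N=\min_{k\leq N}\delta_k$. The run on $Q(y)=-uy$ from $y_0=0$ has $y_k+u/L=uH_k$, and $\chi(0)-\chi(uH_k)=u^2H_k\leq\delta_k$. So Lemma~\ref{lem:probe} again makes $(x_k,y_k)_{k\leq N}$ a run on a function minimized at $(x^*,0)$. A gradient step of length $1/L$ does not increase the distance to a minimizer, so $uH_k\leq C\|x_0-x^*\|$ for all $k\leq N$. Hence $\min_{k\leq N}\delta_k=u^2T_N\leq C^2\|x_0-x^*\|^2/T_N$.

By rescaling and direct sums, the vectors $(\delta_1,\dots,\delta_N)$ arising from instances with $\|x_0-x^*\|\leq1$ form a convex set. We have shown that it misses the open orthant $(C^2/T_N,\infty)^N$, and a separating hyperplane provides the weights.

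For the converse, take $x_0=1$, $x^*=0$ and $\varphi(z)=\max\{uz,0\}$ with $u=1/2T_N$. Then every $k\leq N$ has $g_k=u$ and $\delta_k=u(1-uH_k)\geq1/4T_N$.
\end{proof}

Thus any theorem asserting weak convergence of a fixed-step method on all of $\FF_L$ already contains a rate, which can be read off from a run on a linear function. By~\eqref{eq:delta}, the fixed average $\sum_k\lambda_k(x_k-g_k/L)$ attains it. The use of uniform boundedness here is borrowed from the Lax--Richtmyer equivalence theorem~\cite{LR}.

Next we allow the steps to depend on the data, as in line searches and bundle methods. Consider a method on $\RR^n$ that makes $N$ oracle calls $(x_k,g_k,F(x_k))$ and returns a point $z$. We only require that it ignores coordinates it has never seen.
\begin{itemize}
\item[(A1$'$)] If $G\in\FF_L$ on $\RR^{n+1}$ has $G(x_k,0)=F(x_k)$ and $(g_k,0)\in\partial G(x_k,0)$ for all $k\leq N$, then these calls and the output $(z,0)$ form a run on $G$ from $(x_0,0)$.
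\end{itemize}

\begin{theorem}[Lifting for Adaptive Methods]\label{thm:adaptive}
Suppose (A1$'$) holds and every run on a $\mu$-strongly convex function in $\FF_L$ has $\|z-x^*\|^2\leq r(\mu)\|x_0-x^*\|^2$, where $r(\mu)=1-a\mu+o(\mu)$ as $\mu\to0$ and $a>0$. Consider any strictly convex $F\in\FF_{L'}$ with minimizer $x^*$, where $L'<L$ or $L'=L=\infty$. Then
\[
\min_{k\leq N}\delta_k\leq\|x_0-x^*\|^2/a .
\]
\end{theorem}
\begin{proof}
Let $\eta=\min_k\delta_k$, fix $0<\eta'<\eta$, and set $R=\sqrt{\eta'/\mu}$. To the triples $((x_k,0),(g_k,0),F(x_k))$, add the triple $((x^*,R),\,0,\,F^*+\eta/2)$. We check that~\eqref{eq:interp} holds for all small $\mu$.

For two calls at the same point, both sides vanish. For two calls at different points, the left side is positive by strict convexity and the assumption on $L'$, while the right side is $O(\mu)$. For a pair involving the new triple, the right side tends to $\eta'/2$, and the left side is either
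\[
\delta_l-\frac\eta2\qquad\text{or}\qquad\frac\eta2+F^*-F(x_k)-\langle g_k,x^*-x_k\rangle-\frac{\|g_k\|^2}{2L}.
\]
Both of these are at least $\eta/2$.

So the method returns $(z,0)$ on a $\mu$-strongly convex function minimized at $(x^*,R)$. Therefore $R^2\leq r(\mu)(R^2+\|x_0-x^*\|^2)$. Letting $\mu\to0$ gives $a\eta'\leq\|x_0-x^*\|^2$, and $\eta'<\eta$ was arbitrary.
\end{proof}

The general rate is thus governed by the derivative of the contraction factor at $\mu=0$. If the oracle calls depend continuously on $F$, the bound extends to all of $\FF_L$ by applying it to $(1-t)F+t^2\|\cdot-x^*\|^2$ as $t\to0$.

\paragraph{Limits of our Lifting Theorems.}
Theorem~\ref{thm:adaptive} fails for every prefactor $e^\gamma>1$. Take $L=1$ and the following method. It makes one unit gradient step from $x_0$ to $x_1$ and computes $m=\langle \nabla F(x_1)-\nabla F(x_0),x_1-x_0\rangle/\|x_1-x_0\|^2$. It then stays at $x_1$ for $\lfloor\gamma/m\rfloor$ iterations before resuming unit steps. Strong convexity gives $m\geq\mu$, and hence $\|x_k-x^*\|\leq e^\gamma e^{-\mu k}\|x_0-x^*\|$. Yet the method stalls arbitrarily long on strictly convex functions that are nearly linear between $x_0$ and $x_1$.

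Theorem~\ref{thm:lift} fails if the prefactor may depend on $\mu$. Take $L=1$ and gradient descent with unit steps, except that step number $2^j$ has size $10^j$ for each $j\geq1$. The long steps among the first $k$ expand distances by at most $e^{O(\log^2k)}$, so strong convexity gives $\|x_k-x^*\|\leq C(\mu)(1-\mu/2)^k\|x_0-x^*\|$. Now start from $4$ on the envelope of $|x|$. By induction, the $j$th long step lands at a distance between $10^j/2$ and $10^j$ from the minimizer, and no iterate comes closer than $3$.

\paragraph{Related Reductions.}
The truncation in Lemma~\ref{lem:probe} descends from the auxiliary function of~\cite{G19}, and measuring accuracy after an extra gradient step follows~\cite{G21}. For one particular method, Taylor and Drori~\cite{TD} found that a distance-optimal strongly convex scheme becomes the optimized gradient method at $\mu=0$. Grimmer and Wang~\cite{GW} recently proved a different automatic strengthening, from primal guarantees to primal-dual ones within a fixed problem class. We know of no earlier general theorem that passes from strong convexity to convexity without changing the method.

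\medskip
The remaining sections treat methods with constant coefficients. Their runs can be shifted in time, which lets us weaken the hypotheses and strengthen the conclusions.

\section{Application to Splitting Methods}\label{sec:split}
Consider minimizing $F=F_1+\dots+F_m$ with $F_i\in\FF_{L_i}$. Following~\cite{LRP,UBTG}, a splitting method with state $\xi_k\in\HH^r$ is an iteration
\[
\xi_{k+1}=A\xi_k+Bg_k,\qquad x_k=M\xi_k-Sg_k,\qquad g_k^i\in\partial F_i(x_k^i)\quad(i=1,\dots,m).
\]
The real matrices $A,B,M,S$ act blockwise. The matrix $S$ is lower triangular with $S_{ii}\geq0$, and $S_{ii}>0$ if $L_i=\infty$. Hence $x_k$ and $g_k$ are Lipschitz functions of $\xi_k$. We assume that fixed points encode solutions: if real vectors satisfy $\xi=A\xi+Bg$, then $\sum_ig^i=0$ and all entries of $M\xi-Sg$ are equal.

This model includes Douglas--Rachford and forward-backward splitting, the methods of~\cite{DY,MT,Ryu}, and their relaxed and inertial variants. Ergodic rates for such methods are usually proved one family at a time~\cite{DY16,DY} or by searching for a Lyapunov function~\cite{UBTG}. The next theorem needs neither.

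\begin{theorem}\label{thm:split}
Suppose one of the following holds.
\begin{itemize}
\item[(a)] For some $C$, all runs have $\|\xi_k-\xi^*\|\leq C\|\xi_0-\xi^*\|$ whenever every $F_i\in\FF_{L_i}$ is strongly convex and $\xi^*$ is a fixed point.
\item[(b)] All runs are bounded whenever the $F_i\in\FF_{L_i}$ are defined on $\ell^2$ and a fixed point exists.
\end{itemize}
Fix $L_i'$ with $L_i'<L_i$ or $L_i'=L_i=\infty$. Then there is a constant $C'$ with the following property. For any $F_i\in\FF_{L_i'}$ with a fixed point $(\xi^*,x^*,g^*)$, the averages $\bar x^i=\frac1N\sum_{k=N}^{2N-1}x_k^i$ satisfy
\[
\Big|\sum_iF_i(\bar x^i)-F^*\Big|\leq\frac{C'\Delta(\Delta+\|g^*\|)}{N},\qquad\|\bar x^i-\bar x^j\|\leq\frac{C'\Delta}{N},\qquad\text{where }\Delta=\|\xi_0-\xi^*\|.
\]
\end{theorem}
\begin{proof}
Call an instance centered if every $F_i$ has $\min F_i=F_i(0)=0$. Subtracting the fixed point from a run gives a run on the centered instance $F_i(x^*+\cdot)-F_i(x^*)-\langle g^{*i},\cdot\rangle$, so we consider centered instances first. For some $C$, they all satisfy $\|\xi_k\|\leq C\|\xi_0\|$. Under (a) this follows from~\eqref{eq:approx}, and under (b) from the direct sum argument in Theorem~\ref{thm:order}. Taking every $F_i=0$ shows that $A$ is power bounded, and so $\RR^r=\ker(I-A)\oplus\operatorname{ran}(I-A)$.

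Fix $i$. Let $(\eta_k,y_k)$ be the states and points of the run from $\eta_0=0$ on the scalar instance whose $i$th function is $-y$ and whose other functions vanish. Then $\eta_k=-\sum_{l<k}A^lBe_i$. Since fixed points encode solutions, $Be_i\notin\operatorname{ran}(I-A)$. Thus $\eta_k=k\zeta+O(1)$ with $\zeta\neq0$. Choose $a,b,N_0>0$ such that $y_k^i+1/L_i\leq a(k+1)$ for all $k$ and $\|\eta_N\|\geq bN$ for all $N\geq N_0$.

Given a run on a centered instance, let $\delta_k^i$ be the accuracy measure for $F_i\in\FF_{L_i}$. For $N\geq N_0$, choose $u\geq0$ with $u^2aN=\min_{k<N}\delta_k^i$. Apply Lemma~\ref{lem:probe} to $F_i$ with $Q(y)=-uy$ and $y^*=0$, and extend the other functions to be constant in $y$. Then $(\xi_k,u\eta_k)_{k\leq N}$ is a run on a centered instance. Therefore $ubN\leq C\|\xi_0\|$, that is,
\[
\min_{k<N}\delta_k^i\leq\frac{aC^2\|\xi_0\|^2}{b^2N}.
\]

Now apply this bound to the direct sum of $2N$ copies of the instance, started from $\xi_0,\dots,\xi_{2N-1}$. Its initial state has squared norm at most $2NC^2\|\xi_0\|^2$. At any time $k<N$, its accuracy measure is $\sum_{l=k}^{k+2N-1}\delta_l^i$, which includes every term with $N\leq l<2N$. Hence
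\begin{equation}\label{eq:window}
\sum_{l=N}^{2N-1}\delta_l^i\leq\frac{2aC^4}{b^2}\|\xi_0\|^2 .
\end{equation}
The same bound holds for $N<N_0$ with another constant, since $\delta_l^i\leq\langle g_l^i,x_l^i\rangle=O(\|\xi_0\|^2)$. Returning to the original instance, \eqref{eq:delta} and Jensen's inequality give
\begin{equation}\label{eq:bregman}
0\leq F_i(\bar x^i)-F_i(x^*)-\langle g^{*i},\bar x^i-x^*\rangle\leq O(\Delta^2/N).
\end{equation}

The linear functional $(\xi,g)\mapsto(M\xi-Sg)^i-(M\xi-Sg)^j$ vanishes on the kernel of $(\xi,g)\mapsto(A-I)\xi+Bg$. So $x_k^i-x_k^j=\ell^\top(\xi_{k+1}-\xi_k)$ for a fixed vector $\ell$, and telescoping bounds $\|\bar x^i-\bar x^j\|$. Finally, sum~\eqref{eq:bregman} over $i$ and use $\sum_i\langle g^{*i},\bar x^i-x^*\rangle=\sum_i\langle g^{*i},\bar x^i-\bar x^1\rangle$.
\end{proof}

\section{Application to Momentum Methods}\label{sec:momentum}
Our last application concerns methods with constant coefficients that evaluate one gradient of a smooth function per iteration. For the heavy-ball method, Ghadimi et al.~\cite{GFJ} proved an ergodic $O(1/N)$ rate for a range of parameters. Outside that range, the method can cycle on strongly convex functions~\cite{GTD,LRP}. Goujaud et al.~\cite{riddles} asked what happens when it has neither a cycle nor a Lyapunov function, and its convergence on strongly convex classes has since been studied by spectral interpolation in~\cite{PVT}. We show that for every method of this type, strongly convex cycles determine the threshold for convergence on general convex functions.

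The closest general result is due to Kharitenko and Scherer~\cite{KS}. They show that the Zames--Falb test is exact for finite-gain stability when the dimension is unrestricted. Their linear system must be stable, which here corresponds to a fixed modulus $\mu>0$. We borrow the idea of constructing cycles from measures on roots of unity from~\cite{GTD,KS}, and our continuation argument is modeled on~\cite{MR}. The new difficulty is that at $\mu=0$ the linear system has a pole on the unit circle, so a nonconvergent run need not be bounded or close to periodic.

\subsection{Defining the Momentum Methods}
We consider iterations
\begin{equation}\label{eq:method}
w_{k+1}=w_k-hg_k,\qquad v_{k+1}=Av_k+bg_k,\qquad x_k=w_k+c^\top v_k,\qquad g_k=\nabla F(x_k),
\end{equation}
where $h>0$, $b,c\in\RR^r$, and $A\in\RR^{r\times r}$ has spectral radius less than one. The initial state $(w_0,v_0)\in\HH\times\HH^r$ is arbitrary. For example, the heavy-ball method with stepsize $s$ and momentum $\beta\in[0,1)$ has $v_k=x_k-x_{k-1}$, $A=\beta$, $b=-s$, $c=-\beta/(1-\beta)$ and $h=s/(1-\beta)$. Nesterov's method with constant momentum and the optimistic and delayed gradient methods also have this form.

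A cycle is a periodic run in which $x_k$ is not constant. Define
\[
L^*=\inf\{L:\text{the method has a cycle on a strongly convex }F\in\FF_L\text{ on some }\RR^n\}.
\]
Any proof of convergence on strongly convex $L_0$-smooth functions shows that $L^*\geq L_0$. We write
\[
E_k=F(x_k)-F^*+\|v_k\|^2,\qquad e_k=\|g_k\|^2+\|v_k\|^2 .
\]

\begin{theorem}\label{thm:main}
Consider any method of the form~\eqref{eq:method}.
\begin{itemize}
\item[(i)] If $L<L^*$, then on every $F\in\FF_L$ with a minimizer, $x_k$ converges weakly to a minimizer and
\[
F(x_N)-F^*\leq C\,\frac{\dist(x_0,X^*)^2+\|v_0\|^2}{N}.
\]
If the iterates also satisfy~\eqref{eq:growth} and $0<\epsilon\leq E_0/2$, then $F(x_N)-F^*\leq\epsilon$ for all
\[
N\geq\begin{cases}C(1+1/\alpha)\log(E_0/\epsilon)&\text{if }p=2,\\
C\big(\log(E_0/\epsilon)+\alpha^{-2/p}\epsilon^{2/p-1}\big)&\text{if }p>2.\end{cases}
\]
The constant $C$ depends only on the method, on $L$, and (in the last case) on $p$.
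\item[(ii)] If $L>L^*$, then the method has an unbounded run on some $F\in\FF_L$ on $\ell^2$ with a minimizer.
\end{itemize}
\end{theorem}
The constant in (i) comes from a compactness argument and is not explicit. The theorem makes no claim at $L=L^*$.

\subsection{Proving the Threshold Theorem}
Below, $C$ denotes constants that depend only on the method and $L$. For $\omega\neq0$ on the circle $\RR/2\pi\mathbb{Z}$, the transfer function from $g$ to $x$ is
\[
\Phi(\omega)=\frac{-h}{e^{i\omega}-1}+c^\top(e^{i\omega}I-A)^{-1}b=\frac{ih}{2}\cot\frac\omega2+\frac h2+c^\top(e^{i\omega}I-A)^{-1}b .
\]
Only the cotangent term is discontinuous. For a finite nonnegative measure $\nu$ on the circle with $\nu(\{0\})=0$ and an integer $\tau$, set
\[
s_L(\tau;\nu)=\int\re\big[(\Phi(\omega)-1/L)(1-e^{i\tau\omega})\big]\,d\nu(\omega).
\]
The integrand is bounded for each $\tau$. We call $\nu$ an \emph{$L$-obstruction} if it is nonzero and even, and $s_L(\tau;\nu)\geq0$ for all $\tau$. Taking Ces\`aro means of $s_L(\tau;\nu)+s_L(-\tau;\nu)$ shows that any $L$-obstruction has
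\begin{equation}\label{eq:mean}
\int(\re\Phi-1/L)\,d\nu\geq0 .
\end{equation}
We show that rates follow when there is no obstruction, and that cycles follow when there is one.

\paragraph{Without an Obstruction.}
Since $\|x_{k+1}-x_k\|^2\leq Ce_k$, smoothness gives
\begin{equation}\label{eq:onestep}
e_{k+1}\leq Ce_k,\qquad|F(x_{k+1})-F(x_k)|\leq Ce_k,\qquad e_k\leq CE_k .
\end{equation}

\begin{lemma}\label{lem:soft}
If there is no $L$-obstruction, then for some $C_0>1$, every run on every $F\in\FF_L$ with a minimizer has $\sum_{k=0}^Ne_k\leq C_0(E_0+e_N)$ for all $N$.
\end{lemma}
\begin{proof}
Otherwise, rescaling gives a sequence of runs and horizons $N$ with $\sum_{k=0}^Ne_k=1$, $E_0\to0$ and $e_N\to0$. By~\eqref{eq:onestep}, $e_l\to0$ and $e_{N+l}\to0$ for each fixed $l\geq0$. Also $-E_0\leq F(x_N)-F(x_0)\leq C$, so we may assume that this difference tends to some $\gamma\geq0$.

Let $\tilde g_k=g_k$ for $0\leq k\leq N$, and $\tilde g_k=0$ for all other integers $k$. The even measure $\|\sum_k\tilde g_ke^{ik\omega}\|^2d\omega/2\pi$ has Fourier coefficients $\sum_k\langle\tilde g_k,\tilde g_{k+\tau}\rangle$. Its mass is at most one. The mass is also bounded away from zero, because stability of $A$ gives $\sum_{k\leq N}\|v_k\|^2\leq C(\|v_0\|^2+\sum_{k\leq N}\|g_k\|^2)$. Passing to a subsequence, these measures converge weakly to an even measure $\nu\neq0$.

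Unrolling~\eqref{eq:method} gives
\[
x_{k+1}-x_k=\sum_{j=0}^km_jg_{k-j}+c^\top(A-I)A^kv_0,
\]
where $\sum_j|m_j|<\infty$. The function $m(\omega)=\sum_jm_je^{-ij\omega}$ equals $(e^{i\omega}-1)\Phi(\omega)$ for $\omega\neq0$, and $m(0)=-h$. Fix $\tau\geq1$. On the range $0\leq k\leq N+\tau$, the sequences $g_k$ and $x_{k+1}-x_k$ differ from $\tilde g_k$ and $\sum_jm_j\tilde g_{k-j}$ by $o(1)$ in $\ell^2$. Moreover, $\sum_{k=0}^N(F(x_{k+\tau})-F(x_k))\to\gamma\tau$.

Sum~\eqref{eq:interp} with $\mu=0$ over the pairs $(k,k+\tau)$ with $0\leq k\leq N$, and separately over the reversed pairs. The boundary terms vanish in the limit. We obtain, for $\tau$ of either sign,
\[
\gamma\tau+\int\re\Big[m(\omega)\frac{1-e^{i\tau\omega}}{e^{i\omega}-1}\Big]d\nu\geq\frac1L\int(1-\cos\tau\omega)\,d\nu,
\]
where the first integrand equals $h\tau$ at $\omega=0$. Divide by $|\tau|$ and let $\tau\to-\infty$. Dominated convergence gives $-\gamma-h\nu(\{0\})\geq0$. Hence $\gamma=\nu(\{0\})=0$, and the display says that $\nu$ is an $L$-obstruction.
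\end{proof}

The term $e_N$ in this bound still permits exponentially growing runs, which we now exclude.

\begin{lemma}\label{lem:hard}
If there is no $L$-obstruction, then every run on every $F\in\FF_L$ with a minimizer has $\sum_{k\geq0}e_k\leq CE_0$ and $\sup_kE_k\leq CE_0$.
\end{lemma}
\begin{proof}
Let $U_N=\sum_{k\leq N}e_k-C_0E_0$ and $\lambda=C_0/(C_0-1)>1$. Lemma~\ref{lem:soft} says that $U_N\leq C_0e_N=C_0(U_N-U_{N-1})$, so $U_N\geq\lambda U_{N-1}$. By~\eqref{eq:onestep}, each run is therefore of one of two types:
\begin{itemize}
\item[(I)] all $U_N\leq0$, so that $\sum_ke_k\leq C_0E_0$ and $\sup_kE_k\leq C_1E_0$ for a uniform constant $C_1$;
\item[(II)] some $U_N>0$, so that $\liminf_kE_k/\lambda^k>0$.
\end{itemize}

For $t\in[0,1]$, run the method on $tF$ but continue to define $E_k$ using $F$. Let $\Gamma_N(t)$ be the supremum of $E_N/E_0$ over all $F\in\FF_L$ with a minimizer and all initial states with $E_0>0$. States with $E_0=0$ are fixed, so $\Gamma_{N+N'}\leq\Gamma_N\Gamma_{N'}$. By induction on $N$, the vectors $\nabla F(x_N)$ and $v_N$ have norm at most $C_N\sqrt{E_0}$, and $x_N$ and $v_N$ are $C_N\sqrt{E_0}$-Lipschitz in $t$, with $C_N$ independent of the instance. Hence each $\Gamma_N$ is finite and continuous. Also $\sup_N\Gamma_N(0)<\infty$, since at $t=0$ we have $v_N=A^Nv_0$ and $x_N-x_0=c^\top(A^N-I)v_0$.

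The set $\mathcal T=\{t:\Gamma_N(t)<\lambda^N\text{ for some }N\geq1\}$ is thus open in $[0,1]$ and contains $0$. If $0<t\in\mathcal T$, submultiplicativity rules out runs of type (II) on the functions $tF\in\FF_L$. So these runs have type (I), which gives $\Gamma_N(t)\leq C_1/t$ for all $N$. This bound passes to every positive limit point of $\mathcal T$ and places that point in $\mathcal T$. Therefore $\mathcal T$ is also closed, and $\mathcal T=[0,1]$. Taking $t=1$ shows that every run has type (I).
\end{proof}

\paragraph{With an Obstruction.}
The next lemma is where strong convexity enters.

\begin{lemma}\label{lem:cycle}
If an $L$-obstruction $\nu$ exists and $L<L'<\infty$, then the method has a cycle on some strongly convex $F\in\FF_{L'}$ in finite dimension.
\end{lemma}
\begin{proof}
\emph{Step 1: Reduction to roots of unity.} For $P\geq2$, let $\omega_j=2\pi j/P$. It suffices to find $P$ and a measure $\nu'$ with masses $\nu_j\geq0$ at $\omega_1,\dots,\omega_{P-1}$ such that
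\begin{equation}\label{eq:strict}
s_{L'}(\tau;\nu')>0\qquad\text{for }0<\tau<P .
\end{equation}
Indeed, on the real Euclidean space $\mathbb C^{P-1}$, define the coordinates
\[
g_k^j=\sqrt{\nu_j}\,e^{ik\omega_j},\qquad w_k^j=\frac{-hg_k^j}{e^{i\omega_j}-1},\qquad v_k^j=(e^{i\omega_j}I-A)^{-1}b\,g_k^j,\qquad x_k^j=\Phi(\omega_j)g_k^j .
\]
These sequences have period $P$ and satisfy the linear relations in~\eqref{eq:method}. With all $f_k=0$ and $L'$ in place of $L$, the left side of~\eqref{eq:interp} equals $s_{L'}(l-k;\nu')$. By~\eqref{eq:strict}, the points $x_0,\dots,x_{P-1}$ are distinct and~\eqref{eq:interp} holds for some $\mu>0$. The interpolating function has the desired cycle.

\emph{Step 2: A uniform margin.} We have
\[
s_{L'}(\tau;\nu)\geq\Big(\frac1L-\frac1{L'}\Big)\int(1-\cos\tau\omega)\,d\nu .
\]
If this integral vanishes for some $\tau\geq1$, let $P$ be the least such $\tau$. Then $\nu'=\nu$ satisfies~\eqref{eq:strict}, and we are done.

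Otherwise $s_{L'}(\tau;\nu)>0$ for all $\tau\neq0$. By~\eqref{eq:mean}, $\re\Phi>1/L'$ on some symmetric union of nondegenerate closed arcs avoiding $0$. Let $\tilde\nu$ be Lebesgue measure on these arcs. By the Riemann--Lebesgue lemma, $s_{L'}(\tau;\tilde\nu)$ has a positive limit as $|\tau|\to\infty$. After adding a small multiple of $\tilde\nu$ to $\nu$, we may therefore assume that
\[
s_{L'}(\tau;\nu)\geq\sigma>0\qquad\text{for all }\tau\neq0 .
\]

\emph{Step 3: Periodization.} Let $P$ be even, and consider the Fej\'er weights
\[
\kappa_j(\omega)=\frac1P\sum_{|l|<P}\Big(1-\frac{|l|}P\Big)e^{il(\omega-\omega_j)}=\frac{\sin^2(P\omega/2)}{P^2\sin^2((\omega-\omega_j)/2)},\qquad0\leq j<P .
\]
For each $\omega$, they form a probability distribution on the points $\omega_j$, and it concentrates at $\omega$ as $P\to\infty$. For $0\leq\tau\leq P$, the first formula gives
\[
\sum_j\kappa_j(\omega)e^{i\tau\omega_j}=(1-\tau/P)e^{i\tau\omega}+(\tau/P)e^{i(\tau-P)\omega}.
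\]
For $j\neq0$, let $\rho_j=\int(\Phi-1/L')\kappa_j\,d\nu$, which is finite because $\kappa_j$ vanishes at $0$. Then for $0<\tau<P$,
\[
\sum_{j=1}^{P-1}\re\big[\rho_j(1-e^{i\tau\omega_j})\big]=\Big(1-\frac\tau P\Big)s_{L'}(\tau;\nu)+\frac\tau P\,s_{L'}(\tau-P;\nu)\geq\sigma .
\]
Thus~\eqref{eq:strict} holds for large $P$ provided we find $\nu_j\geq0$ with
\begin{equation}\label{eq:error}
\sum_{j=1}^{P-1}\big|\rho_j-(\Phi(\omega_j)-1/L')\nu_j\big|\to0\qquad\text{as }P\to\infty .
\end{equation}

\emph{Step 4: Matching the pole.} The natural choice $n_j=\int\kappa_j\,d\nu$ need not satisfy~\eqref{eq:error}, since $\Phi$ is unbounded. We choose $\nu_j$ to reproduce the singular term exactly:
\begin{equation}\label{eq:pole}
\cot(\omega_j/2)\,\nu_j=\int\cot(\omega/2)\,\kappa_j(\omega)\,d\nu .
\end{equation}
For $j=P/2$, both sides vanish because $\nu$ is even, and we set $\nu_j=n_j$. For the other $j$, let $u_\pm=\sin(P\omega/2)/(P\sin((\omega\pm\omega_j)/2))$, extended by continuity. Then $u_-^2=\kappa_j(\omega)$ and $u_+^2=\kappa_j(-\omega)$, and the addition formula for the sine gives
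\[
\tan(\omega_j/2)\cot(\omega/2)\,(u_-+u_+)=u_--u_+ .
\]
Multiplying by $u_--u_+$ and using the evenness of $\nu$, we find
\[
\nu_j=\frac12\int(u_--u_+)^2d\nu\geq0,\qquad|\nu_j-n_j|\leq\int\sqrt{\kappa_j(\omega)\kappa_j(-\omega)}\,d\nu .
\]
The sum of the last integrands over $j\neq0,P/2$ is at most one. It vanishes at $\omega=\pi$. It tends to zero for $\omega\neq0,\pi$, because the two distributions concentrate at different points. Hence $\sum_j|\nu_j-n_j|\to0$.

Finally, write $\Phi-1/L'=\frac{ih}2\cot(\omega/2)+\Psi$ with $\Psi$ continuous. By~\eqref{eq:pole}, the sum in~\eqref{eq:error} is at most
\[
\int\sum_j|\Psi(\omega)-\Psi(\omega_j)|\,\kappa_j(\omega)\,d\nu+\|\Psi\|_\infty\sum_j|\nu_j-n_j|,
\]
and both terms tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $L<L^*$, then Lemma~\ref{lem:cycle} shows that there is no $L$-obstruction. This is all we use to prove (i). For any minimizer $x^*$, convexity gives
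\begin{equation}\label{eq:fejer}
\|w_{k+1}-x^*\|^2\leq\|w_k-x^*\|^2-2h(F(x_k)-F^*)+Ce_k .
\end{equation}
Let $\Delta_j^2=\dist(x_j,X^*)^2+\|v_j\|^2$, so that $E_j\leq C\Delta_j^2$. Lemma~\ref{lem:hard} applies from any starting time. Together with~\eqref{eq:fejer}, it gives $\sum_{k\geq j}E_k\leq C\Delta_j^2$. It also gives $E_{j+N}\leq CE_k$ for every $k\leq j+N$. Therefore
\[
N\,E_{j+N}\leq C\Delta_j^2 ,
\]
and $j=0$ is the general rate. By~\eqref{eq:fejer}, $\|w_k-x^*\|$ converges for every minimizer $x^*$. Since $x_k-w_k\to0$ and $F(x_k)\to F^*$, Opial's lemma gives weak convergence.

Under~\eqref{eq:growth}, we have $\Delta_j^2\leq(E_j/\alpha)^{2/p}+E_j$. So $E_j\leq2\eta$ implies $E_{j+N}\leq\eta$ for all $N\geq C(1+\alpha^{-2/p}\eta^{2/p-1})$. Summing over $\eta=2^l\epsilon$ with $0\leq l<\lceil\log_2(E_0/\epsilon)\rceil$ completes the proof of (i).

For (ii), take a cycle on a strongly convex $F\in\FF_{L'}$ with $L'<L$. Suppose that $x_k$ were bounded in every run on every function in $\FF_L$ on $\ell^2$ with a minimizer. Then $g_k$, $v_k$ and $w_k$ would be bounded too, so hypothesis (b) of Theorem~\ref{thm:split} would hold with $m=1$. By~\eqref{eq:window} and~\eqref{eq:delta}, the sums $\sum_{k=N}^{2N-1}(F(x_k)-F^*)$ would stay bounded along the cycle. This forces $x_k=x^*$ for all $k$, a contradiction.
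\end{proof}

\subsection{The Exact Threshold for Delayed Gradient Descent}
The proof shows that $L^*$ is the infimum of those $L$ for which an obstruction exists. This can be used to compute it. Consider gradient descent with a fixed delay $d\geq1$,
\[
x_{k+1}=x_k-h\nabla F(x_{k-d}).
\]
It has the form~\eqref{eq:method} with $v_k=(g_{k-1},\dots,g_{k-d})$ and $w_k=x_k-h\sum_{j=1}^dg_{k-j}$. On quadratics, it is stable exactly when $hL<2\sin(\pi/(4d+2))$~\cite{LM}. The general convex rates that we know of need smaller steps, such as $hL\leq1/(2d+1)$ in~\cite{FJ}, which also allows variable delays. We show that the full range for quadratics remains valid. The calculation is a frequency-domain test of the classical Popov type.

\begin{corollary}
Delayed gradient descent has $hL^*=2\sin(\pi/(4d+2))$. Hence all the guarantees of Theorem~\ref{thm:main}(i) hold when $hL$ is below this value, and the method has a cycle otherwise.
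\end{corollary}
\begin{proof}
Let $n=2d+1$, $\theta_0=\pi/2n$, $s_0=\sin\theta_0$, $a=ns_0\geq3/2$ and $L_0=2s_0/h$. For $\omega\in(0,\pi]$, write $\theta=\omega/2$ and $s=\sin\theta$. Then $\Phi=h(\sin n\theta+i\cos n\theta)/2s$. In particular $\Phi(2\theta_0)=1/L_0$, so $x_k=e^{2ik\theta_0}$ is a cycle on $L_0\|x\|^2/2$ in the plane.

Suppose that $\nu$ is an $L$-obstruction with $L<L_0$, and let $R=\sin(n\theta)/s-1/s_0$. We extend all functions of $\theta$ evenly in $\omega$. Then~\eqref{eq:mean} and $s_{L_0}(-1;\nu)\geq0$ give
\[
\int R\,d\nu>0,\qquad\int(s^2R-\cos\theta\cos n\theta)\,d\nu\geq0 .
\]
Since $R\geq0$ for $\theta\leq\theta_0$ and $R\leq0$ for $\theta\geq\theta_0$, we have $s^2R\leq s_0^2R$. So these two inequalities are contradicted once we prove
\begin{equation}\label{eq:trig}
ns_0^2R\leq\cos\theta\cos n\theta\qquad\text{for }0<\theta\leq\pi/2 .
\end{equation}

For $\theta\leq\theta_0$, let $\psi(s)=\sin(n\arcsin s)$, which satisfies $(1-s^2)\psi''=s\psi'-n^2\psi$. Then~\eqref{eq:trig} says that $Z(s)=s(1-s^2)\psi'-a^2\psi+n^2s_0s$ is nonnegative. We have $Z(0)=Z(s_0)=Z'(s_0)=0$ and
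\[
\frac{(1-s^2)Z''}{s\psi'}=\frac{n\tan n\theta}{\tan\theta}\,(a^2-2+3s^2)-\big(n^2+3+a^2-(n^2+2)s^2\big).
\]
The right side increases to $+\infty$ on $(0,s_0)$. So $Z$ is concave on a possibly empty initial interval and convex afterwards. The double zero at $s_0$ makes the convex part nonnegative, and then $Z(0)=0$ makes the concave part nonnegative.

For $\theta\geq\theta_0$, let $t=n(\theta-\theta_0)$, $q=s/s_0\geq1$ and $\gamma=\cos\theta$. Then~\eqref{eq:trig} reads $a(q-\cos t)\geq q\gamma\sin t$, which is clear if $\sin t\leq0$. Otherwise, concavity of the sine gives $q-1\geq t\gamma/a$, and so
\[
a(q-\cos t)-q\gamma\sin t\geq\gamma(t-\sin t)+a(1-\cos t)-\frac{\gamma^2t\sin t}{a}.
\]
If $t\leq\pi$, the right side is nonnegative because $t\sin t\leq2(1-\cos t)$ and $a^2>2$. If $t\geq2\pi$, it is at least $\gamma(t/3-1)\geq0$.
\end{proof}

\end{document}
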